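# Stirring the shallows: sampling noise extends the computational reach of gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Belkin showed that gradient descent with a smooth kernel can approximate only extremely smooth functions in polynomial time, and that stochastic gradient descent (SGD) does no better. They asked whether this obstruction is peculiar to kernels or also affects neural networks. We show that the answer depends on the optimizer.

For full gradient descent the obstruction persists when the features are trained. Started from the zero function, a network of any depth with analytic activations needs $\exp(\epsilon^{-c})$ steps to reach accuracy $\epsilon$ on a Sobolev ball. For wide Gaussian networks such delays occur for a generic Sobolev target.

Ordinary SGD removes the obstruction. We study two-layer Gaussian, softplus and Fourier networks on the torus with one trainable scale parameter. With a constant step size, weight decay and no injected noise, SGD approximates every bounded function of positive Sobolev smoothness in polynomial time. Sampling noise sharpens the units at a speed proportional to the current loss, including the high-frequency part of the loss that the mean gradient cannot detect. For Gaussian networks we determine the polynomial reach of SGD exactly, and show that early stopping attains the minimax regression rate up to logarithms, with no bandwidth selection.

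Finally, the effect has a sharp threshold in the normalization of the units, although the normalization does not change the functions that the network represents.

## 1 Introduction

The success of a learning method can come from the functions its architecture represents or from the way its parameters are optimized. To separate the two, Ma and Belkin [MB17] introduced the *computational reach* of an algorithm: the set of targets it approximates within a given number of steps. Gaussian kernel machines are universal approximators, yet their reach under gradient descent is very small. After $t$ steps only polylogarithmically many harmonics have been fitted, so a step function takes exponential time. The mean SGD iterate of a kernel machine is the gradient descent iterate, so sampling does not help. Their paper closes by asking whether the same limitation holds for other methods, and for neural networks in particular.

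A network has an apparent way out, since it can rescale its units and change its kernel. The question is whether training will do so when the only reason to rescale is a high-frequency residual, which is almost orthogonal to every available gradient.

This paper has two main parts. In the first we show that gradient descent need not do so. It stalls for exponentially long on every analytic architecture with zero initial output (Theorem 1). For wide Gaussian networks it does so on a residual set of Sobolev targets (Theorem 2).

In the second part we prove our main result, Theorem 3: SGD on the same Gaussian network, from the same initialization, fits polynomially many harmonics in polynomial time. The theorem also covers softplus and Fourier networks. For the Gaussian network, the number of steps needed for accuracy $\epsilon$ on a Sobolev ball is as follows.

| | bandwidth frozen | bandwidth trained |
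|---|---|---|
| gradient descent | at least $\exp(\epsilon^{-c})$ | at least $\exp(\epsilon^{-c})$ |
| SGD | at least $\exp(\epsilon^{-c})$ | **polynomial in $1/\epsilon$** |

Trainable features and sampling noise are each insufficient, and together they suffice. The reason is that a residual of any frequency contributes to the variance of the stochastic gradient. Let $\theta$ be the scale parameter and $\kappa(\theta)$ the value of the network's kernel on the diagonal. The variance gives $\theta$ a drift proportional to
$$-\kappa'(\theta)\times\text{(current loss)}.$$
Narrower Gaussians have smaller $\kappa$, so the bandwidth shrinks as long as appreciable loss remains. We prove that this drift dominates the opposing forces throughout training. Theorem 4 shows that reversing its sign restores the exponential barrier.

Our aim is to understand what the unmodified algorithm does. A user who knows the required resolution could set the bandwidth by hand, and the exponents in our polynomial bounds are large.

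## 2 Gradient descent for networks with smooth units

**Data.** Inputs lie on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with $d$ fixed. An example $(x,y)$ has $x\sim\mu$ and $|y|\le1$, and the loss is $L(f)=\mathbb E(f(x)-y)^2$. We write $\|\cdot\|$ for the $L^2$ norm under the uniform probability measure, $\hat g(\xi)$ for Fourier coefficients, and $H^s$ for the Sobolev space. The space $\mathcal T_N$ consists of real trigonometric polynomials with frequencies $|\xi|_\infty\le N$. Constants $c,C$ may change from line to line.

**Networks with a shared scale.** Consider
$$f(x)=\sum_{j=1}^m a_j\,\phi(x;\theta,w_j).$$
Initially $a=0$, $\theta=\theta_0$, and the $w_j$ are i.i.d. We take $\theta_0=1$ unless stated otherwise. With $\iota(x)=(\cos x_i,\sin x_i)_{i\le d}$, our examples are:

- *Gaussian units:* $\phi=\exp(-\frac12e^{2\theta}|\iota(x)-\iota(w)|^2)$, with $w$ uniform on $\mathbb T$.
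- *Softplus units:* $\phi=e^{-\theta}\log(1+\exp(e^\theta\langle w,(1,\iota(x))\rangle))$, with $w\sim\mathcal N(0,I/(d+1))$.
- *Fourier units:* $\phi=e^{-\theta}\cos(e^\theta\langle w',\iota(x)\rangle+b)$, where $w=(w',b)$ has independent parts, $w'$ standard Gaussian and $b$ uniform on $[0,2\pi]$.

**Training.** Put $\alpha=ma$ and $\|\alpha\|_m^2=m^{-1}\sum_j\alpha_j^2$. The objective is
$$F=\tfrac12L(f)+\tfrac\lambda2\|\alpha\|_m^2 .$$
All the parameters $\omega=(a,\theta,w)$ are trained with the same step size. At each step SGD draws an independent example. With step size $\eta/m$, residual $r_t=y_t-f_t(x_t)$ and $\rho=1-\eta\lambda$, its update is
$$
\begin{aligned}
\alpha_{j,t+1}&=\rho\,\alpha_{j,t}+\eta r_t\,\phi(x_t;\theta_t,w_{j,t}),\\
\theta_{t+1}&=\theta_t+\tfrac\eta m\,r_t\,\partial_\theta f_t(x_t),\\
w_{j,t+1}&=w_{j,t}+\tfrac\eta{m^2}\,r_t\,\alpha_{j,t}\nabla_w\phi(x_t;\theta_t,w_{j,t}).
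\end{aligned}\tag{1}
$$

Gradient descent (GD) is the iteration $\omega_{t+1}=\omega_t-\eta_t\nabla F(\omega_t)$. Fix $c_0\in(0,1)$. We call a run *stable* if
$$F(\omega_t-h\nabla F(\omega_t))\le F(\omega_t)-c_0h|\nabla F(\omega_t)|^2\qquad(0\le h\le\eta_t).\tag{2}$$
This holds if $\eta_t$ is at most $2(1-c_0)$ divided by the largest curvature along the step. It is the nonlinear form of the step size condition in [MB17]. We join the GD iterates by segments to obtain a continuous path.

**The kernel barrier.** Put $v=e^{2\theta}$. The Gaussian unit has Fourier coefficients $e^{-i\xi\cdot w}\prod_iP_v(\xi_i)$, where $P_v(\nu)=e^{-v}I_\nu(v)$ and $I_\nu$ is the modified Bessel function. The sequence $P_v$ is the law at time $v$ of a continuous-time simple random walk. Its moment generating function is $\exp(v(\cosh z-1))$, so
$$P_v(\nu)\le\exp(vz^2-z|\nu|)\qquad(0\le z\le1).\tag{3}$$

If $\eta,\lambda\in[0,1]$, the first line of (1) applies an operator of norm at most one to $\alpha_t$ and adds a vector of norm at most one. Hence, for Gaussian units,
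$$\sum_j|a_{j,t}|\le\|\alpha_t\|_m\le t.\tag{4}$$
The same holds for any batch size. When $\theta$ is frozen, (3) and (4) give $|\hat f_t(\xi)|\le Cte^{-|\xi|_1}$. This is the barrier of [MB17], and it accounts for the left column of the table.

### 2.1 The barrier persists when all weights are trained

**Theorem 1.** *Let $f_\omega$ be any differentiable model with $f_{\omega_0}=0$. Let $F=\frac12L+R$, where $R\ge0$ and $R(\omega_0)=0$. Suppose that for $|\omega-\omega_0|\le1$ the function $f_\omega$ extends holomorphically in $x_1$ to $|\operatorname{Im}x_1|\le\sigma$, with modulus at most $M$.*

*Let $y=N^{-s}\cos(Nx_1)$ for an integer $N\ge1/\sigma$. Let $\mu$ be uniform on $\mathbb T$, or on a regular grid with at least $3N$ points per side. Then stable GD with $\eta_t\le1$ satisfies*
$$L(f_t)\ge\tfrac12N^{-2s}-8Me^{-\sigma N}\qquad\text{for all }t<\frac{c_0e^{\sigma N}}{4M}.$$

*Proof.* In the unit ball around $\omega_0$, the $\nu$th Fourier coefficient of $f_\omega$ in $x_1$ is at most $Me^{-\sigma|\nu|}$. Summing over aliased frequencies in the case of a grid gives $|\mathbb Ef_\omega(x)y|\le\delta:=4Me^{-\sigma N}$. Thus $L\ge\frac12N^{-2s}-2\delta$ and $F\ge F(\omega_0)-\delta$ throughout the ball.

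Stop the path when it reaches the boundary of the ball. By (2) and Cauchy–Schwarz, its squared length after $t$ steps is at most $t\delta/c_0$. It therefore stays inside while $t<c_0/\delta$. ∎

**Remark 2.1.** The theorem applies to tanh, sigmoid, softplus and GELU networks of any depth on the input $\iota(x)$. For our three examples one can take $\sigma=c/\sqrt{\log m}$ and $M=m$ with high probability. At polynomial width the delay is then $\exp(N^{1-o(1)})$. The curvature in the ball is at most $m(\log m)^C$. Hence the step size $\eta/m$ that we will use for SGD, with $\eta$ polynomially small, is stable wherever the proof needs it.

The target in Theorem 1 depends on the accuracy and has no low-frequency part. One might hope that, for a typical fixed target, fitting the low frequencies would carry the network on to the high ones. This fails generically.

**Theorem 2.** *Take Gaussian units, uniform $\mu$, labels $y=f^*(x)$, and $s>0$. There are $c>0$ and a dense $G_\delta$ subset of the open unit ball of $C(\mathbb T)\cap H^s$ in which every $f^*$ has the following property. There is a sequence of accuracies $\epsilon\to0$ such that, for each width $m\ge1/\epsilon$, with probability at least $1-\epsilon$ over the initialization,*
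$$\|f_t-f^*\|>\epsilon\qquad\text{for all }t\le\exp(\epsilon^{-c}).$$
*This holds for every $\lambda\ge0$ and every stable GD run with $\eta_t\le1/(c_0m)$.*

The proof is in Appendix A. It shows that GD fits a smooth part of the target while the bandwidth stays bounded below, and that the remaining gradient is too small to change this.

## 3 Stochastic gradient descent: reaching non-smooth functions

**Admissible units.** Define the kernel $k_\theta(x,x')=\mathbb E_w[\phi(x;\theta,w)\phi(x';\theta,w)]$. We call the unit *admissible* if the following hold for $\theta\ge\theta_0-1\ge0$, with $H(\theta)=C_0e^{C_0\theta}$ for some $C_0\ge1$.

- **(A1)** The vector $w$ is sub-Gaussian. The unit and its derivatives of order at most two in $(x,\theta,w)$ are bounded by $H(\theta)(1+|w|)^{C_0}$. The kernel has the form $k_\theta(x-x')$, and $\mathbb E_w[\phi(x)\,\partial_\theta\phi(x')]$ is symmetric in $x,x'$.
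- **(A2)** The diagonal $\kappa(\theta)=k_\theta(0)$ satisfies $\kappa'(\theta)\le-1/H(\theta)$.
- **(A3)** $\partial_\theta\hat k_\theta(\xi)\ge-H(\theta)\,\hat k_\theta(\xi)^2$ for all $\xi$.
- **(A4)** $\hat k_\theta(\xi)\ge1/H(\theta)$ for $|\xi|_\infty\le e^\theta$.

Informally, sharpening the units lowers the trace of the kernel, takes that decrease from the large eigenvalues, and makes higher frequencies available. Appendix C verifies that all three examples are admissible.

For a signed measure $u$, write $|u|$ for its total variation norm and $\langle u,g\rangle=\int g\,du$. Given $N\ge1$, put $\Theta=\theta_0+\log N$ and $I=[\theta_0-1,\Theta+1]$. We require the inputs to cover the torus in the sense that
$$\|k_\theta*u\|^2\le\Gamma\|k_\theta*u\|_{L^2(\mu)}^2+1\qquad(\theta\in I,\ |u|\le\lambda^{-3}).\tag{5}$$
This is immediate if $\mu$ has density at least $1/\Gamma$. We will also verify it for finite training sets.

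**Theorem 3.** *For every admissible unit and every $\Gamma\ge1$ there are constants $A,C,\eta_*>0$ with the following property. Suppose that*
$$0<\eta\le\eta_*,\qquad0<\lambda\le(\eta/N)^A,\qquad m\ge\lambda^{-A},$$
*and that (5) holds. Then, with probability at least $1-2/m$, some SGD iterate with $t\le m/\lambda^2$ satisfies*
$$L(f_t)\le\min_{p\in\mathcal T_N,\ \|p\|\le1}L(p)+C\eta .$$
*The conclusion also holds if the $w_j$ are frozen.*

The labels may be noisy or noiseless. The algorithm does not use $N$, and its initial bandwidth is independent of the accuracy.

For example, let $\mu$ be uniform, $y=f^*(x)$ and $\|f^*\|_{H^s}\le1$. Take $N=C\epsilon^{-1/s}$ and $\eta=c\epsilon^2$, and compare with the Fourier truncation of $f^*$. SGD reaches error $\epsilon$ with width and number of steps polynomial in $1/\epsilon$. This includes all the targets of Theorem 2.

### 3.1 The drift of the scale parameter

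Write $X\lesssim Y$ if $|X|\le(\lambda^{-1}\log m)^CY$, with $C$ independent of $A$. Write $X\approx Y$ if $X-Y\lesssim m^{-1/8}$. Put $H=H(\Theta+1)$ and $\kappa_0=\kappa(\theta_0-1)$. By taking $A$ large and $\eta_*$ small we may assume that
$$\lambda\le\frac{\eta^2}{72\,\Gamma H^2},\qquad\eta(1+\kappa_0)\le\frac14,\tag{6}$$
and that the error in each relation $\approx$ below is at most $\lambda^2$. In particular $\rho\ge1/2$, and $N,H,1/\eta\lesssim1$.

We record the history of the residuals in a signed measure:
$$u_0=0,\qquad u_{t+1}=\rho u_t+\eta r_t\delta_{x_t}.\tag{7}$$
Let $k'_\theta=\partial_\theta k_\theta$, and let $\tau$ be the first time that $\theta_t\notin I$ or $t>m/\lambda^2$. The next lemma, proved in Appendix B, says that the network is a kernel machine with a slowly moving kernel.

**Lemma 1.** *With probability at least $1-1/m$ over the initialization, the following hold for every data sequence and all $t<\tau$:*
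$$\|\alpha_t\|_m+|r_t|\le C/\lambda,\qquad|u_{t+1}|\le C/\lambda^2,\qquad\theta_{t+1}-\theta_t\lesssim1/m,$$
$$\|f_t-k_{\theta_t}*u_t\|_\infty+\|\partial_\theta f_t-\tfrac12k'_{\theta_t}*u_t\|_\infty\lesssim m^{-1/2}.$$

Condition on this event and divide time into blocks of $J=\lfloor\sqrt m\rfloor$ steps. Call a block *regular* if it starts before $\tau$, at a value $\theta$ at distance at least $1/2$ from the complement of $I$, and ends by time $m/\lambda^2$. Within such a block $\theta_t-\theta\lesssim m^{-1/2}$. Lemma 1 therefore holds throughout the block with the kernel frozen at $\theta$.

A bar denotes the average over a block, and $\bar L$ is the average of $L(f_t)$. For adapted variables $X_t\lesssim1$, Azuma's inequality gives
$$\overline X\approx\overline{\mathbb E[X_t\mid\text{past}]},\tag{8}$$
except with probability $2\exp(-m^{1/4}/4)$. We use (8) for a fixed number of sequences in each regular block. There are at most $m$ blocks, so the total failure probability is below $1/m$. We work outside this failure event. In particular $\overline{r^2}\approx\bar L$.

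**Lemma 2.** *In a regular block, the scale parameter changes by $\eta JD/(4\rho m)$, where*
$$D\approx-\eta\,\kappa'(\theta)\,\bar L+\lambda(1+\rho)\,\overline{\langle u,k'_\theta*u\rangle}.\tag{9}$$

*Proof.* Let $q$ be a real, even, continuous function with $\|q\|_\infty\lesssim1$, and put $Q(u)=\langle u,q*u\rangle$. Equation (7) gives the exact identity
$$Q(u_{t+1})-Q(u_t)=-\eta\lambda(1+\rho)Q(u_t)+2\rho\eta\,r_t\,(q*u_t)(x_t)+\eta^2q(0)r_t^2 .$$
The left side telescopes, so its block average is $\lesssim1/J$. Hence
$$2\rho\,\overline{r\,(q*u)(x)}\approx\lambda(1+\rho)\,\overline{\langle u,q*u\rangle}-\eta\,q(0)\bar L.\tag{10}$$
By (1) and Lemma 1,
$$D=4\rho\,\overline{r\,\partial_\theta f(x)}\approx2\rho\,\overline{r\,(k'_\theta*u)(x)}.$$
Apply (10) with $q=k'_\theta$. ∎

The first term of (9) comes from the square of a single stochastic step. It depends on the total loss, however that loss is distributed among frequencies. The second term can have either sign, and (A3) controls its negative part.

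### 3.2 Proof of Theorem 3

Let $p$ attain the minimum in the theorem, so that $L(p)\le L(0)\le1$. Call a block *good* if
$$\bar L\le L(p)+4(1+\kappa_0)\eta .$$
It suffices to find a good block.

**Step 1: a regular block that is not good increases $\theta$.** By Lemma 1, $\|k_\theta*u_t\|_{L^2(\mu)}\le L(f_t)^{1/2}+2$. Conditions (A3) and (5) then give
$$\langle u_t,k'_\theta*u_t\rangle=\sum_\xi\partial_\theta\hat k_\theta(\xi)\,|\hat u_t(\xi)|^2\ge-H\|k_\theta*u_t\|^2\ge-9\Gamma H\,(L(f_t)+1).$$
The block is not good, so $\bar L\ge\eta$ and $\bar L+1\le2\bar L/\eta$. By (9), (A2) and (6),
$$D\ge\bar L\Big(\frac\eta H-\frac{36\,\Gamma\lambda H}\eta\Big)-\lambda^2\ge\frac{\eta^2}{4H}.$$
Thus $\theta$ increases by at least $\eta^3J/(16Hm)$.

**Step 2: a regular block starting at $\theta\ge\Theta$ is good.** Telescoping $\langle u_t,p\rangle$ by means of (7) gives
$$\overline{r\,p(x)}\approx\lambda\,\overline{\langle u,p\rangle}.$$
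Combine this with (10) for $q=k_\theta$ and with Lemma 1. Writing $E_t=\langle u_t,k_\theta*u_t\rangle$, we obtain
$$2\rho\,\overline{r\,(p-f)(x)}\approx\lambda\,\overline{2\rho\langle u,p\rangle-(1+\rho)E}+\eta\kappa(\theta)\bar L.\tag{11}$$
Since $e^\theta\ge N$, condition (A4) and Cauchy–Schwarz give $|\langle u_t,p\rangle|\le\sqrt{HE_t}$. The expression under the bar on the right is therefore at most $2\sqrt{HE_t}-E_t\le H$.

For the left side, use the inequality
$$2(y-f)(p-f)\ge(y-f)^2-(y-p)^2,$$
and apply (8) to both squares. Equation (11) yields
$$\rho\,(\bar L-L(p))\le\lambda H+\eta\kappa_0\bar L+3\lambda^2\le\eta+\eta\kappa_0\bar L.$$
As $\rho\ge1/2$, $\eta\kappa_0\le1/4$ and $L(p)\le1$, the block is good.

**Step 3: counting blocks.** Until the first good block, the starting values of $\theta$ increase from $\theta_0$, by less than $1/2$ per block. By Step 2, a good block occurs no later than the first block starting in $[\Theta,\Theta+1/2]$. By Step 1, it ends within
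$$16Hm\,\eta^{-3}\log N+2J\le m/\lambda^2$$
steps. By induction, all blocks up to that point are regular, so both steps apply to them. ∎

**Remark 3.1 (A fixed training set).** The functions $k_\theta*u$ in (5) have Lipschitz constant at most $\lambda^{-4}$. Hence (5) holds with $\Gamma=2$ on a regular grid with at least $\lambda^{-5}$ points per side. Theorems 1 and 3 thus separate multi-pass SGD from full-batch GD on the same training set of polynomial size.

### 3.3 Computational and statistical consequences

Say that $f^*$ is in the *polynomial reach* of SGD if there is $M$ with the following property. For every small $\epsilon$, some width and some $\eta,\lambda\in[0,1]$ give, with probability at least $1/2$, an iterate $t\le\epsilon^{-M}$ with $\|f_t-f^*\|\le\epsilon$.

**Corollary 1.** *Take Gaussian units, uniform $\mu$ and $y=f^*(x)\in[-1,1]$. Then $f^*$ is in the polynomial reach of SGD if and only if $f^*\in H^s$ for some $s>0$. If $\theta$ is frozen, the polynomial reach contains only real analytic functions.*

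*Proof.* Sufficiency follows from Theorem 3. For necessity, note that Gaussian units are bounded in $H^{1/2}$ uniformly in $\theta$ and $w$. Indeed, $\max_\nu P_v(\nu)\le C(1+v)^{-1/2}$ and $P_v$ has variance $v$, so
$$\sum_\xi(1+|\xi|)\prod_iP_v(\xi_i)^2\le C.$$
By (4), $\|f_t\|_{H^{1/2}}\le Ct$. A reachable target therefore satisfies
$$\operatorname{dist}(f^*,\mathcal T_N)\le\epsilon+C\epsilon^{-M}N^{-1/2}.$$
Taking $\epsilon=N^{-1/(2M+2)}$ shows that $f^*\in H^s$ for $s<1/(2M+2)$.

With $\theta$ frozen we instead have $|\hat f^*(\xi)|\le\epsilon+C\epsilon^{-M}e^{-|\xi|_1}$ for all small $\epsilon$. The Fourier coefficients then decay exponentially. ∎

In particular SGD reaches the step function of [MB17], which lies in $H^s$ for every $s<1/2$.

As the bandwidth shrinks, it also passes through the statistically appropriate scale.

**Corollary 2.** *Let the input density be bounded above and below by positive constants, and let $f^*=\mathbb E[y\mid x]\in H^s$ with $s>0$. Train a Gaussian network by SGD, sampling with replacement from $n$ i.i.d. examples, with*
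$$\eta=1/n,\qquad\lambda=n^{-2A},\qquad m=\lceil\lambda^{-A}\rceil .$$
*Here $A$ depends only on $d$ and the density bounds. For every $\delta>0$ and all large $n$, with probability at least $1-\delta$,*
$$\min_{t\le m/\lambda^2}\|f_t-f^*\|^2\le C\,n^{-2s/(2s+d)}(\log n)^d,$$
*where $C$ depends on $\delta,s,d,\|f^*\|_{H^s}$ and the density bounds.*

*Proof.* Put $N=\lceil n^{1/(2s+d)}\rceil$ and $V=\mathcal T_{N'}$, where $N'=\lceil C'N\log n\rceil$. Use (3) with $z=1/N$. If $C'$ is large, then for $\theta\in I$ each of the following is within $1/n$, in the supremum norm, of its Fourier truncation to $V$: every function in (5), and every network with $\|\alpha\|_m\le\lambda^{-2}$.

Let $\|\cdot\|_n$ be the empirical norm. For $g\in V$ we have $\|g\|_\infty^2\le C\dim V\,\|g\|_{L^2(\mu)}^2$. The matrix Chernoff inequality [Tro12] then gives
$$\|g\|_{L^2(\mu)}^2\le2\|g\|_n^2\qquad\text{for all }g\in V,$$
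except with probability $\dim V\cdot\exp(-cn/\dim V)=o(1)$. Thus (5) holds for the empirical measure, with $\Gamma$ depending only on the density bounds.

Let $p$ be the truncation of $f^*$ to $\mathcal T_N$. Apply Theorem 3 to the empirical distribution. The iterate it provides precedes $\tau$, so its truncation $\tilde f\in V$ satisfies
$$\|\tilde f-y\|_n^2\le\|p-y\|_n^2+C/n.$$
Let $\Pi$ be the empirical orthogonal projection onto $V$. Expanding the square gives
$$\|\tilde f-p\|_n^2\le4\|\Pi(y-p)\|_n^2+C/n.$$
Given the inputs, the label errors are independent and centered, with variance at most one. Hence
$$\mathbb E\|\Pi(y-p)\|_n^2\le CN^{-2s}+\dim V/n.$$
Markov's inequality and the comparison of norms on $V$ finish the proof. ∎

This is the minimax rate [Sto82] up to the logarithm. The run takes polynomial time and does not depend on $s$.

## 4 Normalization of the units: a sharp threshold

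Multiply the Gaussian unit by $e^{\beta\theta}$. The choice $\beta=0$ fixes its height, $\beta=d/2$ asymptotically fixes its $L^2$ norm, and $\beta=d$ asymptotically fixes its integral. All choices represent the same functions.

**Theorem 4.** *Let $\beta\ge0$ with $\beta\ne d/2$. Let $\theta_0$ be a sufficiently large constant, and freeze the centers $w_j$.*

1. *If $\beta<d/2$, the unit is admissible and Theorem 3 applies.*
2. *If $\beta>d/2$, take uniform $\mu$ and $y=N^{-s}\cos(Nx_1)$. There are $A,\eta_*$ such that the following holds for all large $N$. If $\eta\le\eta_*$, $e^{-N/4}\le\lambda\le\eta/N$ and $m\ge\lambda^{-A}$, then with probability at least $1-2/m$, SGD satisfies*
$$L(f_t)\ge\tfrac14N^{-2s}\qquad\text{for all }t\le\exp(m^{1/5}).$$

*Proof.* Appendix C proves the first part and shows that $\kappa'/\kappa\to2\beta-d$ as $\theta\to\infty$. For the second part we may therefore assume $\kappa'\ge c>0$ on $[\theta_0,\theta_0+1]$.

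Here Lemma 1 holds with $I=(-\infty,\theta_0+1]$ and no time limit (Appendix B). A union bound gives (8) for $\exp(m^{1/5})$ blocks, so (9) and (10) remain valid. While $\theta_t\in I$, the Fourier coefficient of $f_t$ at $(N,0,\dots,0)$ is at most $Ce^{-N}/\lambda$, and hence $L(f_t)\ge N^{-2s}/4$. Since $\theta$ moves by $o(1)$ per block, it suffices to show that $D<0$ in every block starting in $[\theta_0,\theta_0+1/2]$.

Choose $q$ in (10) by
$$\hat q(\xi)=\frac{\partial_\theta\hat k_\theta(\xi)}{\lambda(1+\rho)+2\rho\hat k_\theta(\xi)}.$$
Both $\phi$ and $\partial_\theta\phi$ are entire in $x$, so $|\partial_\theta\hat k_\theta(\xi)|\le Ce^{-2|\xi|_1}$. Also $\hat k_\theta(\xi)>0$ for every $\xi$. By dominated convergence, $\lambda\|q\|_\infty\to0$ as $\lambda\to0$, uniformly on this interval of $\theta$.

By Lemma 1, the conditional mean of $r_t\,(q*u_t)(x_t)$ is
$$-\sum_\xi\hat q(\xi)\hat k_\theta(\xi)|\hat u_t(\xi)|^2+O(e^{-2N}\lambda^{-3}),$$
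up to an error $\lesssim m^{-1/2}$. The second term is the contribution of the target. Equations (8) and (10) now give
$$\overline{\langle u,k'_\theta*u\rangle}\approx\eta\,q(0)\bar L+O(e^{-2N}\lambda^{-3}).$$
Substituting in (9), we find, as $N\to\infty$,
$$D\approx-\eta\bar L\,(\kappa'(\theta)-o(1))+O(e^{-2N}\lambda^{-2}).$$
Finally, $\eta\bar L\ge\lambda N^{-2s}/4\ge\lambda^{1+2s}/4$. This dominates the last term because $\lambda\ge e^{-N/4}$, and it dominates the error in $\approx$ when $A$ is large. Thus $D<0$. ∎

## 5 Sampling noise and related work

**Limits of smooth kernels and networks.** Slow approximation by smooth kernels is studied in [SZ03, MB17, Bel18]. Analyses of spectral bias, such as [BJKK19, CFW+19], transfer kernel behavior to networks while the tangent kernel stays nearly constant. The recent minimax bounds for smooth deep networks in [ZWW+26] also proceed by comparison with that fixed kernel. Outside this regime, [WE20, NY25] prove polynomial lower bounds on training time whose exponents grow with the dimension. Theorem 1 is an elementary relative of the small-gradient arguments of [Sha18]. The proof of Theorem 2 uses a path length argument in the style of Łojasiewicz.

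**Implicit regularization by noise.** The principle that gradient noise decreases the trace of the Hessian is due to [BGVV20] and was developed in [DML21, LWA22]. Those analyses work near sets of minimizers. The drift of a quadratic quantity along a symmetry, including its balance with weight decay, appears in [ZWLW24], and identity (10) is of that type. Takakura and Suzuki [TS24] use two time scales to show that added label noise regularizes a learned kernel. Zhang et al. [ZZW+26] show that label noise drives two-layer linear networks out of the lazy regime through oscillations of the output layer.

The existence of a noise-induced drift is thus known. Our contribution is to show that the drift generated by the unfitted residual alone removes the smoothness barrier, and to control it from initialization to any prescribed accuracy in polynomial time.

**Separations between SGD and GD.** Earlier separations use constructed convex losses [AKL21], networks designed to simulate other algorithms [AKM+21], or sparse linear models with added label noise [LWA22]. To our knowledge, a superpolynomial separation in running time for classical networks on classical smoothness classes has not appeared before. The lower bounds for SGD in [BS26] concern growing dimension and are compatible with ours.

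**Choosing the bandwidth.** Gaussian kernel regression is nearly minimax over Sobolev classes when its bandwidth is tuned [ES13]. Allerbo [All23] decreases the bandwidth during training by an explicit rule. Trainable activation scales are used in [JKK20], and deterministic flows for kernel parameters are studied in [LR25]. EigenPro [MB17] modifies the spectrum deliberately by lowering its top eigenvalues. Under (A2)–(A4), SGD carries out a comparable flattening on its own.

## 6 Conclusion and perspective

The barrier identified by Ma and Belkin extends well beyond kernel machines under full gradient descent, but it is not universal. For a Gaussian network, training one scalar by SGD enlarges the polynomial reach from a class of analytic functions to all bounded functions of positive smoothness. The outcome depends jointly on the optimizer and the parametrization.

Several restrictions remain. Theorem 3 uses translation invariance, batch size one and positive weight decay. It guarantees a good iterate along the run and makes no claim about the last one. Its exponents are not optimized. The individual weights $w_j$ are trained but move very little, so the adaptation is carried by the shared scale. The lower bounds concern stable steps and population or grid losses, and do not cover GD on a random sample or with unstable steps.

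The main open question is whether the hidden layers of a deep network can play the role of the shared scale. Equation (9) suggests that the quantity to examine is the direction in which the trace of the last layer's kernel decreases.

## Appendix A: The barrier for generic targets

We prove Theorem 2. Give $C(\mathbb T)\cap H^s$ the norm $\max(\|\cdot\|_\infty,\|\cdot\|_{H^s})$. Let $g\ne0$ be a trigonometric polynomial in the open unit ball. We show that the conclusion holds with $\epsilon=N^{-s-1}/4$ whenever $N\ge N_0(g)$ and $f^*$ is at distance less than $e^{-N}$ from
$$g+N^{-s-1}\cos(Nx_1).$$
For each integer $l$, the union of these neighborhoods over $g$ and $N\ge\max(l,N_0(g))$ is open and dense. Baire's theorem then gives the required set.

Constants below may depend on $g$. Note that $m\ge N$. Put
$$P=\lfloor N^{1/(4d+4)}\rfloor,\qquad\delta=e^{-P}.$$
We prove that the error exceeds $\epsilon$ for $t\le1/\delta$. This gives the theorem with $c=1/((s+1)(4d+5))$.

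**Representing $g$.** We claim that there is $B=B(g)$ such that, with probability at least $1-\epsilon$, every $(\theta,w)$ within Euclidean distance one of its initial value admits output weights $\alpha^*$ with
$$\|\alpha^*\|_m\le B,\qquad\|f-g\|^2\le\delta.\tag{12}$$

Consider the vectors $(e^{i\xi\cdot w_j})_{j\le m}$ for $|\xi|_\infty\le P$. By Hoeffding's inequality, the off-diagonal entries of their normalized Gram matrix are initially at most $m^{-1/3}$, except with probability $CP^de^{-m^{1/3}/4}\le\epsilon$. Moving $w$ by distance one changes each entry by at most $CPm^{-1/2}$. Since $P\le m^{1/8}$ and $P^d\le m^{1/4}$, the Gram matrix stays within $1/2$ of the identity in operator norm.

We can therefore solve $\hat f(\xi)=\hat g(\xi)$ for all $|\xi|_\infty\le P$ with real weights satisfying
$$\|\alpha^*\|_m^2\le2\sum_\xi|\hat g(\xi)|^2\prod_iP_v(\xi_i)^{-2}\le B^2.$$
By (3), the remaining frequencies contribute at most $Ce^{-2P}\le\delta$. This proves (12).

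**A region where the target cannot be fitted.** Put $B_1=10B/\|g\|$. We have $\|f\|\le\|\alpha\|_m\kappa(\theta)^{1/2}$, and $\kappa(\theta)\to0$ as $\theta\to\infty$. So there is $\theta_1>\theta_0+1$, depending only on $g$, such that
$$\|\alpha\|_m\le B_1\ \text{ and }\ \|f\|\ge\|g\|/2\quad\Longrightarrow\quad\theta<\theta_1.\tag{13}$$

Let $\mathcal R=\{\theta\le\theta_1,\ \|\alpha\|_m\le N\}$. In $\mathcal R$, the Fourier coefficient of $f$ at $(N,0,\dots,0)$ is at most $CNe^{-N}$. Consequently $\|f-f^*\|>\epsilon$ and $|\langle f,f^*-g\rangle|\le\delta$ there.

Define
$$F^\circ=\tfrac12\|f-g\|^2+\tfrac\lambda2\|\alpha\|_m^2,\qquad\Phi=F^\circ-\langle f,f^*-g\rangle+\delta.$$
The function $\Phi$ differs from $F$ by a constant. Initially $\Phi\le1$, and in $\mathcal R$ we have $F^\circ\le\Phi\le F^\circ+2\delta$.

Suppose first that $\lambda B^2>\|g\|^2/100$. Descent gives $\|\alpha_t\|_m^2\le1/\lambda\le B_1^2$ for all $t$. An $\epsilon$-accurate iterate would then lie in $\mathcal R$ by (13), which is impossible. From now on assume $\lambda B^2\le\|g\|^2/100$.

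**First phase.** Write $\Phi_t=\Phi(\omega_t)$. This phase lasts while $\Phi_t>\lambda B^2+6\delta$. Let $\ell_t$ be $\sqrt m$ times the length of step $t$, and let $\ell$ be the running sum. Stop the path if $\ell$ reaches $N^{1/3}$, shortening the last step if necessary. Until then it lies in $\mathcal R$, and (12) applies.

Take $a^*=\alpha^*/m$ for the current $(\theta,w)$. Convexity in $a$ gives
$$\langle\nabla_aF,\,a_t-a^*\rangle\ge\Phi_t-\tfrac12\lambda B^2-3\delta\ge\tfrac12\Phi_t.$$
This has two consequences. First, $|\nabla F|\ge\sqrt m\,\Phi_t/(2(\|\alpha_t\|_m+B))$, so (2) yields
$$\ell_t\le\frac2{c_0}\,(\|\alpha_t\|_m+B)\,\frac{\Phi_t-\Phi_{t+1}}{\Phi_t}.$$
Second, $\langle a_t-a^*,a_{t+1}-a_t\rangle\le0$, so
$$\|\alpha_{t+1}\|_m^2\le\|\alpha_t\|_m^2+2B\ell_t+\ell_t^2.$$

By (2) and the bound on $\eta_t$, we have $\sum\ell_t^2\le c_0^{-2}$. Hence $\|\alpha_t\|_m\le C(1+\sqrt\ell)$. The ratios $(\Phi_t-\Phi_{t+1})/\Phi_t$ sum to at most $1+\log(1/\delta)=1+P$. Therefore
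$$\ell\le C(1+\sqrt\ell)(1+P),\qquad\text{and so}\qquad\ell\le CP^2\le CN^{1/4}.$$
The path is never stopped. If the first phase lasts forever, we are done.

**Second phase.** Now $\Phi\le\lambda B^2+6\delta$.

If $\lambda B^2\le\delta$, at most $7\delta$ of further descent is available in $\mathcal R$. By (2) and Cauchy–Schwarz, the next $1/\delta$ steps add at most $\sqrt7/c_0$ to $\ell$. The path stays in $\mathcal R$ during those steps.

If $\lambda B^2>\delta$, then $F^\circ\le7\lambda B^2$ as long as the path is in $\mathcal R$. This gives $\|\alpha\|_m^2\le14B^2\le B_1^2$ and $\|f-g\|\le\|g\|/2$. By (13), the path never reaches the boundary of $\mathcal R$. ∎

## Appendix B: Concentration and reduction to the kernel

We prove Lemma 1.

**Initialization.** Except with probability $1/(2m)$, all the initial weights satisfy $|w_j|\le C\sqrt{\log m}$. Within distance one of this range, and for $\theta\in I$, the unit and its first two derivatives are $\lesssim1$. Truncating $w$ to this range changes the expectations below by $\lesssim1/m$. Hoeffding's inequality on a $1/m$-net of $\mathbb T^2\times I$ gives, except with a further probability $1/(2m)$,
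$$
\begin{aligned}
\frac1m\sum_j\phi(x;\theta,w_j)\phi(x';\theta,w_j)-k_\theta(x-x')&\lesssim m^{-1/2},\\
\frac1m\sum_j\partial_\theta\phi(x;\theta,w_j)\phi(x';\theta,w_j)-\tfrac12k'_\theta(x-x')&\lesssim m^{-1/2}.
\end{aligned}\tag{14}
$$
The second expectation is identified by the symmetry in (A1). By the derivative bounds, (14) extends from the net to all $x,x',\theta$. It also remains valid if each $w_j$ moves by at most $m^{-1/2}$.

**Bounds along the trajectory.** Assume inductively that no $w_j$ has moved by more than $m^{-1/2}$ up to time $t<\tau$. Let $\varphi=(\phi(x_t;\theta_t,w_{j,t}))_j$. By (14), $\|\varphi\|_m^2\le\kappa_0+1$. In the normalized inner product,
$$\alpha_{t+1}=(\rho-\eta\,\varphi\otimes\varphi)\alpha_t+\eta y_t\varphi.$$
By (6), the operator in parentheses has norm at most $\rho$. It follows that $\|\alpha_t\|_m\le C/\lambda$ and $|r_t|\le C/\lambda$, and then that $|u_{t+1}|\le C/\lambda^2$.

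Unrolling (1) gives
$$\alpha_{j,t}=\eta\sum_{i<t}\rho^{t-1-i}r_i\,\phi(x_i;\theta_i,w_{j,i})\lesssim1.\tag{15}$$
One step therefore changes $\theta$ by $\lesssim1/m$ and each $w_j$ by $\lesssim1/m^2$. Over $m/\lambda^2$ steps each $w_j$ moves by $\lesssim1/m$, which is less than $m^{-1/2}$ when $A$ is large. This closes the induction.

**Replacing old features by current ones.** In (15), replace $(\theta_i,w_{j,i})$ by $(\theta_t,w_{j,t})$. The error is
$$\lesssim\sum_{i<t}\rho^{t-1-i}\,\frac{t-i}m\lesssim\frac1m.$$
Thus $\alpha_{j,t}$ differs from $\langle u_t,\phi(\cdot\,;\theta_t,w_{j,t})\rangle$ by $\lesssim1/m$. Substitute this into $f_t$ and $\partial_\theta f_t$, and apply (14). ∎

**The variant used in Theorem 4.** The time limit was needed only to control the $w_j$, so it can be dropped when they are frozen. For $\beta>0$ and $\theta\le\theta_0+1$, the rescaled Gaussian unit and its first two derivatives are bounded by $Ce^{\beta\theta}$. This replaces the bound by $\kappa_0+1$ with a constant. It also makes (14) trivial for $\theta\le-\beta^{-1}\log m$, and the same net argument covers the rest of the half-line.

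## Appendix C: Admissibility of the three units

The derivative bounds in (A1) are immediate. For Gaussian units, the required symmetry follows from the substitution $w\mapsto x+x'-w$. For softplus and Fourier units, it follows from the reflection that exchanges $\iota(x)$ and $\iota(x')$. Translation invariance is visible in the formulas below.

**Gaussian and Fourier units.** Let $v=e^{2\theta}\ge1$. For the Gaussian unit multiplied by $e^{\beta\theta}$, and for the Fourier unit, respectively,
$$\hat k_\theta(\xi)=v^\beta\prod_iP_v(\xi_i)^2,\qquad\hat k_\theta(\xi)=\frac1{2v}\prod_iP_v(\xi_i).$$
Put $R=d+2$. The local central limit theorem [LL10] gives $P_v(\nu)\ge cv^{-1/2}$ for $|\nu|\le R\sqrt v$. Hence $\hat k_\theta(\xi)\ge ce^{-C\theta}$ for $|\xi|_\infty\le Re^\theta$, which proves (A4).

For $\nu\ge0$, Amos [Amo74] proved that
$$\frac{I_{\nu+1}(v)}{I_\nu(v)}\ge\frac v{\nu+1+\sqrt{v^2+(\nu+1)^2}}.$$
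Together with $I_\nu'=I_{\nu+1}+(\nu/v)I_\nu$, this gives
$$v\,\partial_v\log P_v(\nu)\ge\sqrt{v^2+\nu^2}-v-1.$$
The right side is always at least $-1$, and it is at least $R-2=d$ when $|\nu|\ge R\sqrt v$. For both kernels, $\partial_\theta\log\hat k_\theta(\xi)$ is therefore bounded below by a constant, and is nonnegative when $|\xi|_\infty\ge Re^\theta$. With the lower bound on $\hat k_\theta$ at the other frequencies, this proves (A3).

For the Fourier unit, $\kappa=e^{-2\theta}/2$, which gives (A2). For the Gaussian unit, let $U(z)=2v\sum_i(1-\cos z_i)$ with $z$ uniform on $\mathbb T$. Then
$$\kappa=e^{2\beta\theta}\,\mathbb Ee^{-U},\qquad\frac{\kappa'}\kappa=2\beta-2\,\frac{\mathbb E[Ue^{-U}]}{\mathbb Ee^{-U}}.$$
By Laplace's method, $\mathbb Ee^{-U}\asymp e^{-d\theta}$ and $\kappa'/\kappa\to2\beta-d$. This proves (A2) for $\beta<d/2$ and large $\theta_0$. When $\beta=0$ the derivative is negative everywhere, so $\theta_0=1$ suffices.

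**Softplus units.** Put $h=e^{-\theta}$ and $\psi(z)=h\log(1+e^{z/h})$, and let $Z$ be standard normal. The pre-activations at $x$ and $x'$ are standard normal with correlation
$$\gamma(x-x')=\frac{1+\sum_i\cos(x_i-x_i')}{d+1}.$$
The Hermite expansion gives
$$k_\theta=\sum_{l\ge0}b_l^2\gamma^l,\qquad b_l=\mathbb E\psi^{(l)}(Z)/\sqrt{l!}.$$
The Fourier coefficients of $\gamma^l$ are the $l$-step probabilities of a lazy simple random walk on $\mathbb Z^d$.

Since $\psi(z)-z/2$ is even, $b_1=1/2$ and the other odd coefficients vanish. The function $\psi''$ is a logistic density with Fourier transform $\chi(h\zeta)$, where $\chi(\zeta)=\pi\zeta/\sinh(\pi\zeta)$. For even $l\ge2$,
$$|b_l|=\frac1{2\pi\sqrt{l!}}\int\zeta^{l-2}\chi(h\zeta)e^{-\zeta^2/2}\,d\zeta,$$
which increases with $\theta$. Thus $\partial_\theta\hat k_\theta(\xi)\ge0$ for $\xi\ne0$. At the origin, $\hat k_\theta(0)\ge b_0^2\ge1/(2\pi)$ and $\partial_\theta\hat k_\theta(0)\ge\partial_\theta(b_0^2)\ge-C$. This proves (A3).

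For (A4), let $l$ be the least even integer above $Ce^{2\theta}$, with $C$ large. The weight $\zeta^{l-2}e^{-\zeta^2/2}$ has total mass $\sqrt{2\pi}\,(l-3)!!$ and normalized second moment $l-1$. At least three quarters of its mass therefore lies in $|\zeta|\le2\sqrt l$, where $\chi(h\zeta)\ge c$. Hence
$$b_l^2\ge c\,\frac{((l-3)!!)^2}{l!}\ge c\,l^{-5/2}.$$
By the local central limit theorem, the coefficients of $\gamma^l$ at $|\xi|_\infty\le e^\theta$ are at least $cl^{-d/2}$. So $\hat k_\theta(\xi)\ge ce^{-(d+5)\theta}$ at these frequencies.

Finally, $\partial_\theta\psi(z)=-hS(z/h)$, where $S(z)=\log(1+e^z)-z/(1+e^{-z})\in(0,\log2]$. Restricting the expectation to $|Z|\le h$ gives
$$-\kappa'(\theta)=2h\,\mathbb E[\psi(Z)S(Z/h)]\ge ch^3,$$
which proves (A2). ∎
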